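# Distributed economic dispatch among curious generators: Vertex cuts and the optimal cost of privacy

Claude

*Autonomous unpublished manuscript*

**Keywords:** Economic dispatch; Differential privacy; Collusion; Vertex connectivity; Lower bound

## Abstract

This paper studies how much generation cost must be sacrificed when a distributed dispatch protocol meets the demand exactly and keeps each initial output $\epsilon$-differentially private from every coalition of at most $k$ curious generators. The costs are quadratic and public, the links are private and have arbitrary finite delays, and the capacity limits are relaxed. We show that the answer is governed by the sets of generators that have at most $k$ neighbors. On every connected graph, for $\epsilon\le1$, a weighted packing number of these sets determines the minimax excess cost over all protocols within a factor $O(k)$, and both the upper and the lower bound are tight in order. When the minimal such sets are disjoint, as on every tree, we find the exact value for every $\epsilon$. The upper bounds come from a scheme in which groups of generators absorb a common noise variable. We also show that if hard capacity limits are imposed for all strictly feasible initial outputs, no private balanced protocol can change the outputs at all.

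## 1. Introduction

Economic dispatch (ED) divides a power demand among $N$ generators at the least total cost. Distributed algorithms solve it through messages between neighbors, which can disclose the generators' data. Chen et al. (2021) proposed a predictive gradient scheme that preserves the supply–demand balance under heterogeneous delays, and added Laplace noise to protect the initial outputs. One of their motivations is that the generators may distrust one another. This raises the question of how accurate any balanced protocol can be when the adversary sits inside the network.

Earlier works fall roughly into two groups. The first group designs differentially private allocation algorithms. Some use a trusted coordinator (Dvorkin et al., 2020; Han et al., 2017; Hsu et al., 2016). Others protect against an observer of the messages and bound the error of a particular iteration (Huo et al., 2025; Wu et al., 2022). For average consensus, Nozari et al. (2017) proved that privacy against such an observer excludes exact convergence.

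The second group treats curious participants. Zero-sum masks on the links hide individual values as long as the honest agents stay connected (Allouah et al., 2024; Gupta et al., 2017; Sabater et al., 2022). Cut vertices are a known obstacle to exact private computation (Bläser et al., 2006). The closest work to ours is Ghazi et al. (2025), on estimating a sum when a graph specifies who trusts whom. They obtain an upper bound from a fractional covering program and a lower bound from a packing number, and the two can differ by a factor of order $\sqrt N$.

Dispatch differs from estimating a sum in two ways. Each generator needs only its own output, so noise can be spread thinly over many generators. On the other hand, the outputs must add up to the true demand, so any coalition that surrounds a set of generators learns the net power that the set exports. To our knowledge, no earlier result determines the combined effect in terms of the communication graph.

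In this paper, we do so for quadratic costs with relaxed capacity limits. Call a set of generators *exposed* if it has at most $k$ neighbors. Our contributions are the following.

- We prove a lower bound for all balanced private protocols, including nonlinear, biased and infinite-horizon ones. We also construct a finite-time scheme that attains it in the limit, constant included, whenever the minimal exposed sets are disjoint. This covers every tree for every $k$, and every graph with a cut vertex for $k=1$.
- For arbitrary connected graphs and cost coefficients, and $\epsilon\le1$, we determine the optimal excess cost within a factor $O(k)$ by a weighted packing of exposed sets. The factor does not depend on $N$, the costs or the delays.
- For $(k+1)$-connected graphs with equal quadratic coefficients and $\epsilon\le1$, we show that the optimal excess cost is proportional to $k/(N-k)$, up to absolute constants.

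For example, take identical generators, $k=1$, and a fixed privacy level. The optimal excess cost is then of order $N$ on a star, $1$ on a path, and $1/N$ on a ring.

Sections 2 and 3 give the preliminaries and the problem. Section 4 proves the lower bound, Section 5 presents the scheme, and Section 6 compares the two. Section 7 concludes.

## 2. Mathematical preliminaries

The communication graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple and undirected, with $\mathcal V=\{1,\dots,N\}$. For $u\in\mathbb R^N$ and $X\subseteq\mathcal V$, write $u(X)=\sum_{i\in X}u_i$. The $i$th unit vector is $e_i$. Let $\partial X$ be the set of nodes outside $X$ with a neighbor in $X$, and let $\Gamma(X)=X\cup\partial X$. Let $B$ be the node–edge incidence matrix for a fixed orientation, so that $\mathbf 1^TB=0$.

**Assumption 1.** The graph $\mathcal G$ is connected, and $1\le k\le N-1$.

Fix $\sigma>0$. A probability measure $\nu$ on $\mathbb R$ is *$\epsilon$-smooth* if $\nu(A)\le e^\epsilon\nu(A+t)$ for all Borel sets $A$ and all $|t|\le\sigma$.

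**Lemma 1** (Geng & Viswanath, 2016). *The least second moment of an $\epsilon$-smooth measure is*
$$v_\epsilon=\sigma^2\,\frac{\big(b(1+b)/2\big)^{2/3}+b}{(1-b)^2},\qquad b=e^{-\epsilon}.$$
*It is attained by a symmetric density, called the staircase density.*

Smoothness is invariant under translation, so $v_\epsilon$ is also the least variance. It is continuous in $\epsilon$. Since $(1+b)/2\ge\sqrt b$, we have $v_\epsilon\ge\sigma^2/(2\sinh^2(\epsilon/2))$. In particular, $v_\epsilon\ge\sigma^2/\epsilon^2$ for $\epsilon\le1$.

**Lemma 2.** *Let $X$ induce a connected subgraph, and let $u$ be supported on $X$ with $u(X)=0$. Then $u=B\varphi$ for some $\varphi$ supported on the edges inside $X$ with $\|\varphi\|_1\le(N-1)\|u\|_1/2$.*

**Proof.** Route $u$ along a spanning tree of $X$. Each edge carries at most $\|u\|_1/2$. □

## 3. Problem formulation

Generator $i$ has the public cost $C_i(P_i)=\alpha_iP_i^2+\beta_iP_i+\gamma_i$, with $\alpha_i>0$, and a private initial output $d_i=P_i(0)$. As in Chen et al. (2021), the demand is the sum of the initial outputs. The ED problem is
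$$\min_P\ \sum_{i=1}^NC_i(P_i)\tag{1a}$$
$$\text{s.t.}\quad P(\mathcal V)=d(\mathcal V),\tag{1b}$$
$$P_{i,\min}\le P_i\le P_{i,\max}.\tag{1c}$$

A *protocol* operates as follows. The generators hold independent random seeds $r_i$. At each time $K=0,1,\dots$, generator $i$ sends each neighbor a Borel function of $(d_i,r_i)$ and the messages it has received. Seeds and messages take values in standard Borel spaces. A message arrives after a finite delay, which may depend on the link and the time but is fixed in advance.

The final output $P_i$ is a Borel function of $(d_i,r_i)$ and all messages that $i$ receives. It may, for instance, be the limit of an iteration. The protocol is *balanced* if (1b) holds almost surely for every $d$.

The generators follow the protocol but may pool their information, and they have unlimited computing power. The *view* of a coalition $S$ consists of $(d_i,r_i)_{i\in S}$ and all messages sent or received by its members.

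**Definition 1** (*Privacy*). A protocol is $(k,\epsilon)$-private if
$$\mathbb P_d\{\text{view of }S\in A\}\le e^\epsilon\,\mathbb P_{d'}\{\text{view of }S\in A\}$$
for every measurable set $A$, every $S$ with $|S|\le k$, and all $d,d'$ that differ only in one coordinate $j\notin S$, by at most $\sigma$.

We first explain why (1c) has to be relaxed.

**Proposition 1.** *Suppose that a protocol is balanced and $(1,\epsilon)$-private on the open box $\prod_i(P_{i,\min},P_{i,\max})$, and satisfies (1c) almost surely for every $d$ in this box. Then $P=d$ almost surely for every such $d$.*

**Proof.** Fix $i$ and $d_i$. Chaining Definition 1 shows that the law of the view of $i$ has the same null sets for all values of the other coordinates. For any such values $d'_j$, (1b) and (1c) give
$$P_i-d_i\ge-\sum_{j\ne i}(P_{j,\max}-d'_j)$$
almost surely. This event is determined by the view of $i$, so it also holds almost surely under $d$. Letting $d'_j\to P_{j,\max}$ along a sequence gives $P_i\ge d_i$. The lower limits give $P_i\le d_i$ in the same way. □

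**Remark 1.** Theorem 2 of Chen et al. (2021) asserts that their algorithm is differentially private and that its expected barrier-penalized cost converges to the minimum. These two assertions are incompatible. By their update (33), $P_i(K)-P_i(0)$ is a function of the messages. By strong convexity, the second assertion makes $P(K)$ converge in probability to the penalized optimum $P^\star$. The messages therefore determine $P_i^\star-P_i(0)$, which changes when another initial output changes. Their privacy proof lets the effect of such a change decay geometrically, whereas for fixed messages it persists. The obstruction is of the kind found by Nozari et al. (2017).

From now on we drop (1c) and let $d$ range over $\mathbb R^N$. Put
$$h_i=1/\alpha_i,\qquad H=h(\mathcal V),\qquad w_i=h_i/H.$$
Equating the incremental costs gives the optimum $P_i^*(d)=w_i\,d(\mathcal V)+c_i$, where the constants $c_i$ are public and sum to zero. For a balanced protocol, the error $z=P-P^*(d)$ satisfies $z(\mathcal V)=0$, and the excess cost equals $\sum_i\alpha_iz_i^2$. We seek
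$$J_k=\inf\ \sup_{d\in\mathbb R^N}\ \mathbb E_d\sum_{i=1}^N\alpha_iz_i^2,\tag{2}$$
where the infimum is over all balanced $(k,\epsilon)$-private protocols.

The excess cost also controls capacity violations. If $P^*(d)$ satisfies (1c) with margin $a$, Markov's inequality bounds the probability of a violation by the expected excess cost divided by $a^2\min_i\alpha_i$.

**Definition 2** (*Exposed sets*). A nonempty proper subset $X$ of $\mathcal V$ is *exposed* if $|\partial X|\le k$. It is *minimal* if no proper subset of it is exposed. The *packing number* is
$$\Psi_k=\max\Big\{\sum_{t=1}^m\frac1{h(X_t)}:\ X_1,\dots,X_m\text{ are disjoint and exposed}\Big\}.$$

## 4. The lower bound

In this section, we fix a balanced $(k,\epsilon)$-private protocol with finite worst-case cost. We draw the $d_i$ independently from a Laplace density of scale $W$, and put $\epsilon'=\epsilon+\sigma/W$. For $X\subseteq\mathcal V$, let $\xi_X=(d_i,r_i)_{i\in X}$.

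The first lemma is the rectangle property of communication protocols. It underlies the privacy lower bounds of Beimel et al. (2008) and McGregor et al. (2010).

**Lemma 3.** *Partition $\mathcal V$ into classes, and let $M$ be the sequence of messages between different classes. The variables $\xi_X$ of the classes are conditionally independent given $M$. The outputs in a class $X$ are functions of $(\xi_X,M)$.*

**Proof.** List the messages of $M$ in order of sending. By induction on time, everything that a class $X$ computes is a function of $\xi_X$ and earlier messages in the list. The $\xi_X$ are initially independent. Conditional independence is preserved when we further condition on a function of one $\xi_X$ and the variables already conditioned on. It therefore holds given every finite prefix of $M$, and martingale convergence extends it to $M$. □

For an exposed set $X$, let $M_X$ be the messages between $X$ and its complement. Let $\mathcal O_X$ be the $\sigma$-field generated by $M_X$ and $\xi_{\mathcal V\setminus X}$. It determines every output outside $X$ and every message with an endpoint outside $X$.

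**Lemma 4.** *If $X$ is exposed, then $\mathbb E\,\mathrm{Var}\big(d(X)\mid\mathcal O_X\big)\ge v_{\epsilon'}$.*

**Proof.** Fix $j\in X$, and let $O=(M_X,(d_i)_{i\in X\setminus\{j\}})$. Further conditioning cannot increase an expected conditional variance. Hence
$$\mathbb E\,\mathrm{Var}\big(d(X)\mid\mathcal O_X\big)\ge\mathbb E\,\mathrm{Var}(d_j\mid\mathcal O_X,O)=\mathbb E\,\mathrm{Var}(d_j\mid O),$$
where the equality uses Lemma 3 with two classes.

The messages $M_X$ belong to the view of the coalition $\partial X$. Thus a shift of $d_j$ by $|t|\le\sigma$ changes the conditional law of $O$ by a factor of at most $e^\epsilon$. The same shift changes the prior density by a factor of at most $e^{\sigma/W}$. It follows that
$$\mathbb P\{d_j\in A,\ O\in A'\}\le e^{\epsilon'}\,\mathbb P\{d_j\in A+t,\ O\in A'\}$$
for all measurable $A$ and $A'$.

So the conditional law $\nu$ of $d_j$ given $O$ almost surely satisfies $\nu(A)\le e^{\epsilon'}\nu(A+t)$ for all rational intervals $A$ and all rational $|t|\le\sigma$. This extends to Borel sets by approximation, and to real $t$ by weak continuity of translation. Hence $\nu$ is $\epsilon'$-smooth, and Lemma 1 applies. □

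**Theorem 1.** *Let Assumption 1 hold, and let $X_1,\dots,X_m$ be disjoint exposed sets. Then*
$$J_k\ge v_\epsilon\sum_{t=1}^m\Big(\frac1{h(X_t)}-\frac1H\Big)\tag{3}$$
*and*
$$J_k\ge v_\epsilon/H.\tag{4}$$
*If all $\alpha_i$ equal $\alpha$, then also*
$$J_k\ge\alpha v_\epsilon\,\frac{k(N-1)}{N(N-k)}.\tag{5}$$

**Proof.** The worst-case cost is at least the average cost under the prior. It suffices to bound this average with $v_{\epsilon'}$ in place of $v_\epsilon$ and then let $W\to\infty$.

We first prove (3). Let $X_0$ be the set of remaining nodes, omitted if empty. Let $M$ be the messages between the classes $X_0,\dots,X_m$.

By Lemma 3, the net exports $P(X_t)-d(X_t)$ are conditionally independent given $M$. By balance, their sum is zero. Their conditional variances therefore vanish, so each export is a function of $M$. Consequently,
$$z(X_t)=d(X_t)-w(X_t)\sum_ud(X_u)+g_t(M)$$
for some functions $g_t$.

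Put $\eta_u=\mathrm{Var}(d(X_u)\mid M)$, and let $\delta_{tu}$ be the Kronecker delta. The Cauchy–Schwarz inequality and the conditional independence of the $d(X_u)$ give
$$\mathbb E\Big[\sum_i\alpha_iz_i^2\,\Big|\,M\Big]\ge\sum_t\frac{\mathrm{Var}(z(X_t)\mid M)}{h(X_t)}=\sum_u\eta_u\sum_t\frac{(\delta_{tu}-w(X_t))^2}{h(X_t)}=\sum_u\eta_u\Big(\frac1{h(X_u)}-\frac1H\Big).$$
The term $u=0$ is nonnegative. For $u\ge1$, the sequence $M$ is $\mathcal O_{X_u}$-measurable, so $\mathbb E\eta_u\ge v_{\epsilon'}$ by Lemma 4. This proves (3).

Next, let $1\le|S|\le k$. The set $X=\mathcal V\setminus S$ is exposed, and $z(S)+w(S)\,d(X)$ is $\mathcal O_X$-measurable. Lemma 4 yields
$$\mathbb E\,z(S)^2\ge w(S)^2v_{\epsilon'}.\tag{6}$$
Applying (6) to singletons and using $\sum_i\alpha_iw_i^2=1/H$ proves (4).

Finally, since $z(\mathcal V)=0$, the average of $z(S)^2$ over all sets of size $k$ is $\frac{k(N-k)}{N(N-1)}\|z\|_2^2$. With equal coefficients, $w(S)=k/N$, so (6) gives (5). □

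## 5. The pooling scheme

Theorem 1 charges an exposed set about $v_\epsilon/h(X)$. This is the cost of one noise variable shared among its members in proportion to $h_i$. Our scheme shares noise in this way, without knowing which coalition is present.

**Definition 3** (*Pool cover*). A pool cover is a finite list of nonempty sets $T\subseteq\mathcal V$, called pools, with shares $s_T>0$, such that
$$\sum_{T\subseteq X}s_T\ge1\quad\text{for every exposed set }X.\tag{7}$$
Its price is $\Lambda=\sum_Ts_T\big(1/h(T)-1/H\big)$.

It is enough to check (7) for minimal exposed sets. Pools may overlap and need not be connected.

For each pool, choose a leader $\ell(T)\in T$. Let $q_T$ be the vector with entries $h_i/h(T)$ on $T$ and zero elsewhere. Choose $R>N^2\sigma/\epsilon$, and put
$$\epsilon_0=\epsilon-N^2\sigma/R,\qquad\lambda=\sigma/\epsilon_0.$$
A *mask* is a vector in $\mathbb R^{\mathcal E}$ with independent Laplace entries of scale $R$. Each entry is drawn by one endpoint of its edge and sent to the other. To *announce* a value means to flood it through the network.

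---

**Algorithm 1** Private Pooling Scheme

(1) The leader of each pool $T$ draws independent Gamma variables $G_T,G'_T$ of shape $s_T$ and scale $\lambda$. It sets $x_T=G_T-G'_T$.

(2) For each pool $T$ and each member $i\ne\ell(T)$, the network draws a fresh mask $\mu^{T,i}$. Every generator except $i$ announces its entry of $x_Te_{\ell(T)}+B\mu^{T,i}$. Generator $i$ adds its own entry to the announced ones and recovers $x_T$.

(3) Let $n=\sum_Tx_Tq_T$, so that generator $i$ knows $n_i$. With a fresh mask $\mu$, each generator announces its entry of $\widetilde P=d+n+B\mu$.

(4) Generator $i$ outputs $P_i=w_i\widetilde P(\mathcal V)+c_i-n_i$.

---

If all shares equal one, the *staircase variant* instead draws each $x_T$ from the staircase density with parameter $\epsilon_0$.

The masks are those of Gupta et al. (2017) and Sabater et al. (2022). Splitting Laplace noise into Gamma shares follows Ács and Castelluccia (2011). Condition (7) is modeled on the covering program of Ghazi et al. (2025), with pools in place of single nodes. Pools are what allow the cost to fall as the network grows.

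**Theorem 2.** *Let Assumption 1 hold, and take a pool cover of price $\Lambda$. Algorithm 1 terminates in finite time, is balanced, and is $(k,\epsilon)$-private. For every $d$, its expected excess cost is $2\sigma^2\Lambda/\epsilon_0^2$, or $v_{\epsilon_0}\Lambda$ for the staircase variant. Consequently,*
$$J_k\le2\sigma^2\Lambda/\epsilon^2,\qquad\text{and}\qquad J_k\le v_\epsilon\Lambda\ \text{ if all shares equal one.}\tag{8}$$

**Proof.** The algorithm uses finitely many floods, so it terminates. Since $\widetilde P(\mathcal V)=d(\mathcal V)+n(\mathcal V)$, its error is
$$z=\sum_Tx_T(w-q_T),$$
whose entries sum to zero. The $x_T$ are independent and centered, with variance $2s_T\lambda^2$, or $v_{\epsilon_0}$ in the variant. Also,
$$\sum_i\alpha_i(w_i-q_{T,i})^2=\frac1{h(T)}-\frac1H.$$
This gives the stated costs.

We now prove privacy. Fix a nonempty coalition $S$ with $|S|\le k$, a node $j\notin S$, and $d'=d+te_j$ with $|t|\le\sigma$. Let $X$ be the component of $\mathcal G-S$ containing $j$. It is exposed, so $s=\sum_{T\subseteq X}s_T\ge1$. We transform the random variables so that the view under $d'$ becomes the original view under $d$.

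First, we change the noise. Suppose that $t\ge0$, and put
$$\Sigma=\sum_{T\subseteq X}G'_T,\qquad p_T=G'_T/\Sigma\quad(T\subseteq X).$$
The variable $\Sigma$ is Gamma with shape $s$ and is independent of the proportions $p_T$. Replace $\Sigma$ by $\Sigma+t$, keeping the proportions fixed. Because $s\ge1$, the density $f$ of $\Sigma$ satisfies $f(u-t)\le e^{t/\lambda}f(u)$. So the new law is at most $e^{\epsilon_0}$ times the old one.

If $t<0$, do the same with the $G_T$ and $|t|$. In the staircase variant, subtract $t$ from $x_T$ for one pool $T\subseteq X$, and set $p_T=1$ for that pool and zero for the others. In every case, $x_T$ changes by $-tp_T$ for $T\subseteq X$, where $p_T\ge0$ and $\sum_{T\subseteq X}p_T=1$.

Second, we change the masks on edges inside $X$, using Lemma 2. For $T\subseteq X$ and $i\in T\setminus\{\ell(T)\}$, add to $\mu^{T,i}$ a vector $\varphi$ with
$$B\varphi=tp_T(e_{\ell(T)}-e_i).$$
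Then only the unannounced entry in step (2) changes. Add to $\mu$ a vector $\varphi$ with
$$B\varphi=t\Big(\sum_{T\subseteq X}p_Tq_T-e_j\Big).$$
Then $\widetilde P$ has the same value under $d'$ as it had under $d$.

These shifts have total $\ell_1$ norm at most $(N-1)^2\sigma+(N-1)\sigma\le N^2\sigma$. Given the proportions, they are fixed translations. They therefore change the density of the masks by a factor of at most $e^{N^2\sigma/R}$.

All announcements are unchanged. So are the seeds of $S$ and the masks on its edges. Thus the view of $S$ is unchanged, while the law of the transformed variables is at most $e^{\epsilon_0+N^2\sigma/R}=e^\epsilon$ times the original law. This is Definition 1. Letting $R\to\infty$ gives (8). □

**Remark 2.** The proof allows the coalition to see every announcement, so only the masks need private links. In step (4), one may also obtain $P^*(\widetilde P)$ from any convergent noise-free dispatch iteration run on virtual states started at $\widetilde P$. Such an iteration only processes $\widetilde P$ and leaks nothing further.

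## 6. The optimal cost of privacy

It remains to find cheap pool covers. The difficulty is that minimal exposed sets can overlap. We control the overlaps by a neighborhood inequality familiar from connectivity augmentation (see Jordán, 1995). Say that $X$ and $Y$ *touch* if $X\cap\Gamma(Y)\ne\emptyset$. This relation is symmetric.

**Lemma 5.** *If two minimal exposed sets $X$ and $Y$ touch, then $X\subseteq\Gamma(Y)$ or $Y\subseteq\Gamma(X)$.*

**Proof.** Let $X'=X\setminus\Gamma(Y)$ and $Y'=Y\setminus\Gamma(X)$. These are proper subsets of $X$ and $Y$. No node of $\partial X'$ lies in $Y$, and any that lies in $X$ belongs to $\partial Y$. By this and the symmetric statement,
$$\partial X'\subseteq(\partial X\setminus Y)\cup(\partial Y\cap X),\qquad\partial Y'\subseteq(\partial Y\setminus X)\cup(\partial X\cap Y).$$
Hence $|\partial X'|+|\partial Y'|\le|\partial X|+|\partial Y|\le2k$. If both $X'$ and $Y'$ were nonempty, one of them would be exposed, contradicting minimality. □

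Our main result for general graphs is the following.

**Theorem 3.** *Under Assumption 1, for all $\alpha_i>0$ and all $\epsilon>0$,*
$$\frac12\,v_\epsilon\Psi_k\ \le\ J_k\ \le\ 76\,k\,\frac{\sigma^2}{\epsilon^2}\,\Psi_k.\tag{9}$$
*For $\epsilon\le1$, the two bounds differ by a factor of at most $152k$.*

**Proof.** Let $X_1,\dots,X_m$ attain $\Psi_k$. If $m=1$, the average of (3) and (4) gives the lower bound. If $m\ge2$, the Cauchy–Schwarz inequality gives $\Psi_k\ge m^2/H$. Then $m/H\le\Psi_k/2$, and (3) gives the lower bound.

For the upper bound, we construct a cover of price at most $38k\Psi_k$ and apply (8). Choose a minimal exposed set $X$ of least weight $h(X)$. Let $\mathcal F$ be the family of minimal exposed sets that intersect $X$. Remove $\mathcal F$, and repeat with the remaining minimal exposed sets.

The chosen sets are disjoint, so their reciprocal weights sum to at most $\Psi_k$. It therefore suffices to satisfy (7) on each family $\mathcal F$ with
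$$\sum_T\frac{s_T}{h(T)}\le\frac{38k}{h(X)}.\tag{10}$$
Rescale $h$ so that $h(X)=1$. Every $Y\in\mathcal F$ then has $h(Y)\ge1$. Define
$$\mathcal T=\{Y\in\mathcal F:\ X\subseteq\Gamma(Y)\ \text{ or }\ h(X\cap Y)>1/2\}.$$

First, consider $Y\in\mathcal F\setminus\mathcal T$. By Lemma 5, $Y\subseteq\Gamma(X)$, and so $h(Y\cap\partial X)\ge1/2$. Make each $i\in\partial X$ a singleton pool with share $2h_i$. These pools satisfy (7) for every such $Y$ and contribute at most $2k$ to (10).

Next, any two members $Y,Y'$ of $\mathcal T$ touch. If $X\subseteq\Gamma(Y)$, then $Y'$ meets $\Gamma(Y)$ because it meets $X$, and likewise with the roles exchanged. Otherwise each contains more than half the weight of $X$, so they intersect. Lemma 5 gives
$$Y\subseteq\Gamma(Y')\quad\text{or}\quad Y'\subseteq\Gamma(Y)\qquad(Y,Y'\in\mathcal T).\tag{11}$$
Put $\tau=1/(8k)$ and $g_i=\min\{h_i,\tau\}$. Call $Y\in\mathcal T$ *spread* if $g(Y)\ge1/2$, and *concentrated* otherwise.

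If there are spread sets, let $Z$ be one with the fewest nodes. We have $g(Z)\ge4k\tau$ and $g_i\le\tau$. Adding nodes one at a time, we can therefore form $2k$ disjoint subsets of $Z$, each with $g$-weight in $[\tau,2\tau)$. Make each a pool with share $1/k$. They contribute at most $2/\tau=16k$ to (10).

Let $Y$ be any spread set. By (11), one of $|Z\setminus Y|$ and $|Y\setminus Z|$ is at most $k$. The former is no larger than the latter, since $|Z|\le|Y|$. Hence $Y$ contains at least $k$ of the $2k$ pools, which gives (7).

Finally, call a node *heavy* if $h_i\ge\tau$. A concentrated set has fewer than $4k$ heavy nodes. Its other nodes have total weight below $1/2$, so its heavy nodes have total weight above $1/2$.

Let $I$ be the set of heavy nodes that belong to some concentrated set. For each $i\in I$, choose such a set $Y_i\ni i$. Then $|\Gamma(Y_i)\cap I|<5k$. By (11), any distinct $i,j\in I$ satisfy $j\in\Gamma(Y_i)$ or $i\in\Gamma(Y_j)$. Counting pairs gives
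$$\binom{|I|}2\le(5k-1)|I|,$$
so $|I|\le10k$. Make each $i\in I$ a singleton pool with share $2h_i$. These pools satisfy (7) for every concentrated set and contribute at most $20k$.

The three contributions sum to at most $38k$, which proves (10). □

For several natural classes of networks, the gap in (9) can be closed exactly or up to an absolute constant. Recall that an *end block* is a block containing exactly one cut vertex of $\mathcal G$. Its *interior* consists of its other nodes.

**Theorem 4.** *Let Assumption 1 hold, and let $\epsilon>0$.*

*(i) If the minimal exposed sets $X_1,\dots,X_m$ are pairwise disjoint, then*
$$J_k=v_\epsilon\sum_{t=1}^m\Big(\frac1{h(X_t)}-\frac1H\Big).\tag{12}$$

*(ii) If $\mathcal G$ is a tree, then $J_k=v_\epsilon\sum_{i:\,\deg i\le k}(\alpha_i-1/H)$.*

*(iii) If $k=1$ and $\mathcal G$ has a cut vertex, then (12) holds with the interiors of the end blocks as the $X_t$.*

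*(iv) If $k=1$ and $\mathcal G$ is 2-connected, then $L\le J_1\le\frac52L$, where*
$$L=\frac{v_\epsilon}H\max\Big\{1,\frac{w_{\max}}{1-w_{\max}}\Big\},\qquad w_{\max}=\max_iw_i.$$

*(v) If $\mathcal G$ is $(k+1)$-connected and all $\alpha_i$ equal $\alpha$, then*
$$\frac{v_\epsilon}2\,\frac{\alpha k}{N-k}\ \le\ J_k\ \le\ \frac{16\sigma^2}{\epsilon^2}\,\frac{\alpha k}{N-k}.$$

**Proof.** (i) Take the $X_t$ as pools with share one. Then (3) and (8) coincide.

(ii) A node of degree at most $k$ is exposed. Conversely, every component of an exposed set is exposed. Suppose that a connected set $X$ contains only nodes of degree at least $k+1$. The number of edges leaving it is at least
$$(k+1)|X|-2(|X|-1)\ge k+1.$$
In a tree these edges end at distinct nodes, so $X$ is not exposed. The minimal exposed sets are thus the nodes of degree at most $k$, and (i) applies.

(iii) There are at least two end blocks, and their interiors are disjoint and exposed. Every exposed set contains a component of $\mathcal G-u$ for some node $u$. If $u$ is a cut vertex, following the block tree away from $u$ shows that this component contains the interior of an end block. Otherwise the component is $\mathcal V\setminus\{u\}$, which contains all but at most one of the interiors. Hence the interiors are exactly the minimal exposed sets.

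(iv) The exposed sets are the complements of single nodes. The lower bound follows from (4), and from (3) applied to the complement of a node of largest weight.

For the upper bound, any nonempty proper set $T$ and its complement form a cover with unit shares. Its price is $(\rho+1/\rho)/H$, where $\rho=w(T)/(1-w(T))$.

If $w_{\max}\le2/3$, choose $T$ with $1/3\le w(T)\le2/3$. A single node will do when $w_{\max}\ge1/3$; otherwise add nodes until the weight reaches $1/3$. Then $\rho+1/\rho\le5/2$. If $w_{\max}>2/3$, take the node of largest weight. Then $\rho>2$ and $\rho+1/\rho\le5\rho/4$. In both cases, (8) gives the claim.

(v) The lower bound follows from (5). No set of $k$ nodes separates $\mathcal G$, so each exposed set omits at most $k$ nodes.

If $k<N/2$, take $2k$ disjoint pools of size $\lfloor N/(2k)\rfloor\ge N/(4k)$, each with share $1/k$. Every exposed set contains at least $k$ of them, and the price is at most $8\alpha k/N$. If $k\ge N/2$, take all singletons with share $1/(N-k)$. The price is $\alpha(N-1)/(N-k)\le2\alpha k/(N-k)$. Now apply (8). □

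Theorem 4 shows that, for $\epsilon\le1$, neither side of (9) can be improved by more than an absolute constant. On trees, $J_k\le v_\epsilon\Psi_k$. On $(k+1)$-connected graphs with equal coefficients and $k<N/2$, any two exposed sets intersect. There $\Psi_k=\alpha/(N-k)$, and so $J_k\ge\frac12kv_\epsilon\Psi_k$.

**Remark 3.** For equal coefficients, $k=1$ and $N\ge3$, Theorem 4 gives the following values for every $\epsilon$ and every pattern of delays.

| Graph | $J_1/(\alpha v_\epsilon)$ |
|---|---|
| Star | $(N-1)^2/N$ |
| Path | $2(N-1)/N$ |
| Any 2-connected graph, such as a ring | between $1/N$ and $5/(2N)$ |

Closing a path with a single link thus reduces the cost by a factor of order $N$. The ordering also differs from that by algebraic connectivity, which favors the star over the ring.

**Remark 4.** The results give a threshold for network design. Take equal coefficients and $k\le N-2$. A connected graph with fewer than $\lceil(k+1)N/2\rceil$ links has a node of degree at most $k$, so $J_k\ge\alpha v_\epsilon(1-1/N)$ by (3). With exactly that many links, a $(k+1)$-connected graph exists (Harary, 1962). On that graph, $J_k=O(1/N)$ for fixed $k$, $\alpha$, $\sigma$ and $\epsilon$.

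## 7. Conclusion

This paper has characterized the cost of differential privacy for exactly balanced dispatch among curious generators, with quadratic costs and relaxed capacity limits. The cost is governed by the sets of generators that a coalition can surround, and the bounds do not depend on the delays. We found its exact value when the minimal such sets are disjoint. For $\epsilon\le1$, we determined it within a factor $O(k)$ on every connected graph.

The exact value for overlapping exposed sets remains open. So does the corresponding problem with hard capacity limits, where Proposition 1 shows that one must weaken the privacy requirement or restrict the initial outputs.

## References

Ács, G., & Castelluccia, C. (2011). I have a DREAM! (DiffeRentially privatE smArt Metering). In *Information Hiding*.

Allouah, Y., Koloskova, A., El Firdoussi, A., Jaggi, M., & Guerraoui, R. (2024). The privacy power of correlated noise in decentralized learning. In *International Conference on Machine Learning*.

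Beimel, A., Nissim, K., & Omri, E. (2008). Distributed private data analysis: Simultaneously solving how and what. In *CRYPTO*.

Bläser, M., Jakoby, A., Liśkiewicz, M., & Manthey, B. (2006). Private computation: $k$-connected versus 1-connected networks. *Journal of Cryptology*, *19*(3), 341–357.

Chen, F., Chen, X., Xiang, L., & Ren, W. (2021). Distributed economic dispatch via a predictive scheme: Heterogeneous delays and privacy preservation. *Automatica*, *123*, 109356.

Dvorkin, V., Fioretto, F., Van Hentenryck, P., Kazempour, J., & Pinson, P. (2020). Differentially private convex optimization with feasibility guarantees. arXiv:2006.12338.

Geng, Q., & Viswanath, P. (2016). The optimal noise-adding mechanism in differential privacy. *IEEE Transactions on Information Theory*, *62*(2), 925–951.

Ghazi, B., Kumar, R., Manurangsi, P., & Wang, S. (2025). Differential privacy on trust graphs. In *Innovations in Theoretical Computer Science*. arXiv:2410.12045.

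Gupta, N., Katz, J., & Chopra, N. (2017). Privacy in distributed average consensus. *IFAC-PapersOnLine*, *50*(1), 9515–9520.

Han, S., Topcu, U., & Pappas, G. J. (2017). Differentially private distributed constrained optimization. *IEEE Transactions on Automatic Control*, *62*(1), 50–64.

Harary, F. (1962). The maximum connectivity of a graph. *Proceedings of the National Academy of Sciences*, *48*(7), 1142–1146.

Hsu, J., Huang, Z., Roth, A., & Wu, Z. S. (2016). Jointly private convex programming. In *ACM-SIAM Symposium on Discrete Algorithms*.

Huo, W., Chen, X., Huang, L., Johansson, K. H., & Shi, L. (2025). Differentially private dual gradient tracking for distributed resource allocation. *Automatica*, *182*, 112521.

Jordán, T. (1995). On the optimal vertex-connectivity augmentation. *Journal of Combinatorial Theory, Series B*, *63*(1), 8–20.

McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., & Vadhan, S. (2010). The limits of two-party differential privacy. In *IEEE Symposium on Foundations of Computer Science*.

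Nozari, E., Tallapragada, P., & Cortés, J. (2017). Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design. *Automatica*, *81*, 221–231.

Sabater, C., Bellet, A., & Ramon, J. (2022). An accurate, scalable and verifiable protocol for federated differentially private averaging. *Machine Learning*, *111*. arXiv:2006.07218.

Wu, W., Zhu, S., Liu, S., & Guan, X. (2022). Differentially private distributed mismatch tracking algorithm for constraint-coupled resource allocation problems. arXiv:2204.07330.
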